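\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ISN}{I_{SN}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Facilitation Windows and Slope Bands\\ in Hybrid Nonlinear Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive integrate-and-fire neurons with a smooth convex nonlinearity can display two responses typical of Type III excitability: \emph{post-inhibitory facilitation} (PIF) and \emph{slope detection}. Rubin, Signerska-Rynkowska and Touboul stated an existence theorem for each. We sharpen both and correct the first. For amplitudes below the saddle-node current, we determine which excitatory pulses applied after an inhibition produce a direct spike, meaning one that involves no further rebound. When the amplitude is below the threshold of the resting neuron, each window of effective delays contains exactly one minimum of the adaptation variable. In Type III models without periodic orbits, the single window asserted earlier occurs for every admissible inhibition if and only if the resting state is a node. At a focus, the maximal number of windows grows logarithmically as the inhibition is shortened. For tent inputs of amplitude $A$, we show that the supremum of the effective slopes is asymptotic to $A^2/q$, where $q$ is the threshold charge, and that shallow tents fail at all amplitudes below the loss of linear stability of rest. In Type III models without periodic orbits, we identify the set of effective slopes in the limit $A\to\infty$. It consists of infinitely many bands, so the number of disjoint ranges of detected slopes tends to infinity with $A$.
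\end{abstract}

\noindent\textbf{Key words.} Type III excitability, hybrid dynamical systems, post-inhibitory facilitation, slope detection, firing threshold.

\smallskip
\noindent\textbf{AMS subject classifications.} 34A38, 34C60, 37B55, 37N25

\section{Introduction}

Hodgkin's classification \cite{hodgkin} sorts neurons by their response to a sustained current. Cells of Types I and II fire repetitively once the current is strong enough, and their onset of firing is a bifurcation. Cells of Type III fire only transiently. Their resting state survives at every level of input, so their response depends on the time course of a stimulus. Two such dependencies were emphasized by Rinzel and collaborators \cite{dodla,meng}. In \emph{post-inhibitory facilitation} (PIF), an excitation too weak to fire the resting cell becomes effective at suitable delays after an inhibition. In \emph{slope detection}, a stimulus of fixed amplitude is effective only if it is neither too shallow nor too steep.

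Rubin, Signerska-Rynkowska and Touboul \cite{RST} began the mathematical study of both phenomena, in planar hybrid models where a spike is a blow-up of the voltage. We quote their statements from the arXiv version. Their main theorem on PIF asserts that every admissible inhibition creates an interval of facilitated amplitudes, each of which is effective on exactly one interval of delays. Their theorem on slope detection concerns tent-shaped inputs. It shows that very steep and very shallow tents fail, under upper bounds on the amplitude, and that some slope succeeds if the amplitude is large. It does not describe the set of successful slopes.

In this paper we determine the structure of the effective delays and slopes.

For PIF, Theorem~\ref{thm:PIF} applies to the whole class of models. It characterizes the pulses below the saddle-node current that produce a direct spike, gives the optimal delay, and counts the windows of effective delays. When the model has no rebound, all spikes are direct, and we obtain a necessary and sufficient condition for the conclusion stated in \cite{RST} (Corollary~\ref{cor:PIF}). That conclusion does not always hold. In Type III models without periodic orbits, it holds for all admissible inhibitions exactly when the resting state is a node.

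For slope detection, Theorem~\ref{thm:slope} strengthens each part of the theorem of \cite{RST}. It removes the amplitude restriction for steep tents, extends the result on shallow tents up to the loss of stability of rest, and gives the sharp asymptotics of the upper cutoff. Theorem~\ref{thm:bands} treats Type III models. There is an infinite sequence of critical slopes, and a ramp with slope between two consecutive ones fires after a fixed number of oscillations. In the absence of periodic orbits, the effective slopes of a tent fill out exactly these bands as the amplitude grows. In particular, they never form a single range at large amplitude. No separation of timescales is assumed.

Section~\ref{sec:model} introduces the model and constructs its threshold curves. Sections~\ref{sec:PIF} and~\ref{sec:slope} treat PIF and slope detection. Section~\ref{sec:disc} relates the results to earlier work and lists what remains open.

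\section{Neuron Model and Assumptions}\label{sec:model}

We study the system
\begin{equation}\label{eq:model}
v'=F(v)-w+I(t),\qquad w'=bv-cw,
\end{equation}
with piecewise continuous input, under the following assumptions.
\begin{description}
\item[(A1)] $b>0$ and $c\ge0$.
\item[(A2)] $F$ is convex and $C^2$, $F'$ is negative somewhere, $F(v)>0$ for large $v$, and $\int^\infty dv/F(v)<\infty$.
\item[(A3)] $F(0)=0$ and $F'(0)<0$.
\end{description}
This is the setting of \cite{RST}, with the smoothness made explicit and the resting state translated to the origin. We do not need their assumption that there is no stable periodic orbit. A solution \emph{spikes} if $v\to+\infty$ in finite time. Only the first spike matters here, so the reset plays no role. By (A2), $F'(v)$ and $F(v)/v$ tend to $+\infty$ as $v\to+\infty$, and $F(v)\to+\infty$ as $v\to-\infty$.

For $I=0$ the origin is linearly stable. The discriminant of its Jacobian is
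\[
\Delta=(F'(0)+c)^2-4b .
\]
We call the origin a \emph{node} if $\Delta\ge0$ and a \emph{focus} if $\Delta<0$.

If $c>0$, the saddle-node current is $\ISN=\max_v\,(bv/c-F(v))>0$. For constant $I\in[0,\ISN)$ there are two equilibria, with voltages $0\le v^*(I)<v_r(I)$. The lower one has positive determinant and the upper one is a saddle. The case $c=0$ is the \emph{Type III} case. There we set $v^*(I)=0$ and $\ISN=v_r(I)=\infty$.

It is often convenient to replace $w$ by $u=v'=F(v)-w+I$. Then
\begin{equation}\label{eq:u}
u'=(F'(v)-c)u+g_I(v)+I',\qquad g_I(v)=c(F(v)+I)-bv .
\end{equation}
For $I<\ISN$, the function $g_I$ is negative on $(v^*,v_r)$ and positive outside the closure of this interval. For constant input, the arcs of orbits on which $u\ne0$ solve
\begin{equation}\label{eq:graph}
\frac{du}{dv}=F'(v)-c+\frac{g_I(v)}{u}.
\end{equation}
Solutions of \eqref{eq:graph} stay bounded on bounded intervals of $v$. The next two lemmas use only (A1) and (A2).

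\begin{lemma}\label{lem:basic}
(a) For each $\kappa>0$ there is $M>0$, independent of $c$, such that the set $\Gamma_\kappa=\{v>M,\ w<\kappa v\}$ is forward invariant for every input $I(t)\ge0$, and $v'\ge F(v)/2>0$ in it. For such inputs, a solution spikes if and only if it enters some $\Gamma_\kappa$. Otherwise it exists for all positive times.

(b) Let $I\ge0$ be constant. If $v$ is eventually monotone, then $v\to+\infty$ or the solution converges to an equilibrium. An equilibrium with positive determinant that is approached with $v$ monotone is a node. It is attracting if the approach is in forward time, and repelling if it is in backward time.
\end{lemma}

\begin{proof}
(a) Choose $M$ so that $F(v)\ge2\kappa v$ and $\kappa(F(v)-\kappa v)>bv$ for $v\ge M$. Then $v'\ge F(v)/2$ in $\Gamma_\kappa$, and $(\kappa v-w)'>0$ on its upper edge. This gives invariance and blow-up. If $v$ is bounded above on a finite interval $[0,t^*)$, then so is $(v^2+w^2/b)'\le2v(F(v)+I)$, and the solution continues past $t^*$. If $v$ is not bounded above, then $w\le|w(0)|+bt^*v$ whenever $v$ attains a new positive maximum. The solution therefore enters $\Gamma_\kappa$ with $\kappa=bt^*+1$.

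(b) If $v\to-\infty$, then $w$ is bounded above and $v'$ becomes positive, which is absurd. If $v$ has a finite limit, then $w$ has a limit in $[-\infty,\infty]$, and hence so does $v'$. The limit of $v'$ must be $0$, so the solution converges to an equilibrium. Nonreal eigenvalues would force rotation about that equilibrium, and real eigenvalues with positive product have the same sign.
\end{proof}

By (a), spiking persists under small changes of the initial state, of $c$ and of a nonnegative input, and the spike time is locally bounded.

\begin{lemma}\label{lem:river}
Let $c=0$. Exactly one solution of \eqref{eq:graph} is positive for all large $v$ and does not spike.
\end{lemma}

\begin{proof}
Take $M$ as above with $\kappa=1$, and start at $v=M+1$ with $u=u_0>0$. The values of $u_0$ for which $u$ reaches $0$ form an open set containing all small $u_0$, because $u'=-bv<0$ when $u=0$. The values for which the solution spikes with $u>0$ throughout form an open set containing all large $u_0$. Some $u_0$ lies in neither set. By Lemma~\ref{lem:basic}(b), it gives a solution of the required kind.

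Put $\alpha=\sqrt{b/2}$. On the line $u=\alpha v$ we have $du/dv=F'(v)-b/\alpha>\alpha$ for large $v$. A solution above this line at a large $v$ therefore stays above it, satisfies $u\ge F(v)-Cv$, and spikes. So two nonspiking solutions $0<u_1<u_2$ would eventually satisfy $u_2\le\alpha v$, and
\[
\frac{d}{dv}\log(u_2-u_1)=\frac{bv}{u_1u_2}\ge\frac2v .
\]
This contradicts $u_2-u_1\le\alpha v$.
\end{proof}

Following \cite{letson,RST}, we call this solution the \emph{river}. For $c>0$, its role is played by the stable manifold of the saddle, as in \cite{TB}.

\begin{lemma}\label{lem:curve}
Let $0\le I<\ISN$ be constant. There are $\ell(I)\in[-\infty,v^*(I)]$ and a continuous function $U_I:\R\to\R$, zero for $v\le\ell(I)$, positive on $(\ell(I),v_r(I))$ and negative for $v>v_r(I)$, with the following properties. Put
\[
W_I=F+I-U_I,\qquad \cD(I)=\{w<W_I(v)\}=\{u>U_I(v)\}.
\]
\begin{itemize}
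\item[(a)] For $v>\ell(I)$, the function $W_I$ is $C^1$ and $U_IW_I'=bv-cW_I$. Also $W_I'>0$ for $v\ge v_r(I)$.
\item[(b)] The set $\cD(I)$ is forward invariant and every solution in it spikes. If such a solution starts with $v\le v_r(I)$, then $v'>0$ up to the spike. A solution starting outside $\cD(I)$ can enter $\cD(I)$, or spike, only by way of a point with $u=0$ and $v\le\ell(I)$.
\item[(c)] For each $v$, $W_I(v)$ is continuous and strictly increasing in $I$. The function $\ell$ is nondecreasing.
\end{itemize}
\end{lemma}

\begin{proof}
For $c=0$, start from the river. For $c>0$, start from the local stable manifold of the saddle, which is a $C^1$ graph $u=U_I(v)$ with $U_I'(v_r)<0$. Continue it by \eqref{eq:graph} for as long as $U_I\neq0$. Since
\[
(U_I^2/2)'=(F'-c)U_I+g_I,
\]
the continuation to the right of $v_r$ never reaches zero, and the continuation to the left cannot reach zero in $(v^*,v_r)$. The latter thus ends at some $\ell\le v^*$, with $U_I(\ell+)=0$ if $\ell$ is finite. Set $U_I=0$ for $v\le\ell$.

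(a) The identity says that the graph consists of orbits. For $v>v_r$ we have $U_I<0$ and $bv-cW_I=cU_I-g_I<0$, so $W_I'>0$. Also $W_I'(v_r)>F'(v_r)>0$.

(b) The graph cannot be crossed where $v>\ell$. A point with $u=0$ and $v\le\ell$ is an equilibrium or has $u'>0$, so it cannot be reached from $u>0$. This proves invariance and the claim about entering $\cD(I)$. A solution that stays outside $\cD(I)$ has $v'\le U_I(v)$ and cannot spike.

In $\cD(I)$ we have $u>0$ when $v\le v_r$. Beyond $v_r$, the sign of $u$ can change only from negative to positive. Hence $v$ is eventually monotone. The solution does not tend to the saddle, since it is off the stable manifold. Nor does it tend to the lower equilibrium: that point is outside $\overline{\cD(I)}$ if $\ell<v^*$, and is a repelling node if $\ell=v^*$, by Lemma~\ref{lem:basic}(b). So $v\to\infty$. If $c=0$, the solution spikes by Lemma~\ref{lem:river}. If $c>0$, then $du/dv\ge F'-c$ for large $v$, so $u\ge F(v)-cv-C$ and the solution again spikes.

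(c) For $c=0$, $U_I$ does not depend on $I$. Let $c>0$ and $I_1<I_2$. If $v\le v_r(I_1)$ and $u>U_{I_1}(v)$, then the solution of \eqref{eq:graph} through $(v,u)$ with input $I_1$ stays positive and spikes. The one with input $I_2$ lies above it, so $u>U_{I_2}(v)$ by (b). Thus $U_{I_2}\le U_{I_1}$ on $(-\infty,v_r(I_1)]$. This gives $\ell(I_2)\ge\ell(I_1)$, and $W_{I_2}>W_{I_1}$ on that half-line. At a first zero of $W_{I_2}-W_{I_1}$ further right, we would have $U_{I_1}<U_{I_2}<0$. Then $W_{I_2}'>W_{I_1}'$ by (a), which is impossible.

For $v>\ell(I_1)$, continuity at $I_1$ is the continuous dependence of stable manifolds on parameters. For $v\le\ell(I_1)$ and any $u>0$, the solution through $(v,u)$ spikes with $v'>0$ throughout. This persists for $I$ near $I_1$, and gives $0\le U_I(v)<u$.
\end{proof}

If $\ell(I)$ is finite, a sufficiently hyperpolarized neuron fires with no change of input. We say that there is \emph{no rebound} at level $I$ if $\ell(I)=-\infty$.

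When the origin is a node, let $\mu$ be a real root of $\mu^2-(c+F'(0))\mu+b=0$, and put $L=v-w/\mu$. For $I=0$, a direct computation and convexity give
\begin{equation}\label{eq:L}
L'=(\mu-c)L+F(v)-F'(0)v\ \ge\ (\mu-c)L .
\end{equation}
The half-plane $\{L>0\}$ is therefore forward invariant.

\begin{lemma}\label{lem:rebound}
(a) If $0\le I<\ISN$ and $F'(v^*(I))\le-c-2\sqrt b$, there is no rebound at level $I$.

(b) If $c=0$ and the unforced system has no periodic orbit, there is no rebound at any level. Moreover, every unforced solution with $u<U_0(v)$ converges to the origin.
\end{lemma}

\begin{proof}
(a) After a translation we may take $I=0$. Then $F'(0)<\mu<0$, and $\ell<0$ because the origin is attracting. If $\ell$ were finite, the graph of $W_0$ would carry a solution from $(\ell,F(\ell))$ to $(0,W_0(0))$. At the first point $L>0$, because $F(\ell)\ge F'(0)\ell$. At the second $L<0$, because $W_0(0)=-U_0(0)<0$. This contradicts \eqref{eq:L}.

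(b) We use a trapping argument from \cite[Section 3]{RST}. No orbit can return to the transversal $\{u=0,\ v<0\}$ farther from the origin than it left. Otherwise its backward half would be bounded, and since the origin attracts, the Poincar\'e--Bendixson theorem would give a periodic orbit.

Suppose that $\ell$ is finite, and follow the orbit of $(v,u)=(\ell,0)$ backward. It enters $u<0$ and passes $v=0$. For $v>0$ we have $dw/dv=bv/u<0$, so $u=F(v)-w$ returns to zero. The orbit then continues in $0<u<U_0(v)$ and meets the transversal in $(\ell,0)$. In forward time this is an outward turn, a contradiction.

A solution below the river cannot increase monotonically to infinity, by Lemma~\ref{lem:river}. So it either converges to the origin or makes infinitely many inward turns. In the second case it is bounded, and again converges to the origin.
\end{proof}

For $c=0$, periodic orbits are excluded at a node by \eqref{eq:L}. They are also excluded in the quadratic and quartic models $F=v^2-\lambda v$ and $F=v^4-\lambda v$, for all $\lambda,b>0$. Indeed, these rescale to Li\'enard systems $x'=y-P(x)$, $y'=-x$, and such a system has no closed orbit when the odd part of the polynomial $P$ vanishes only at $0$ \cite{LMP}.

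\section{Post-Inhibitory Facilitation}\label{sec:PIF}

The protocol is that of \cite{RST}. The resting neuron receives a current $I_{inh}<0$ for a time $t_i$, which leaves it at a point $p_0$. The inhibition is \emph{admissible} if $v'<0$ while it lasts, and the trajectory, including $p_0$, lies in the basin of the origin for $I=0$. Since $w''=bv'-cw'$, the point $p_0$ has $w<0$ and belongs to the sector
\[
\cR=\{v<0,\ bv<cw\}.
\]
Let $\Phi(t)$ be the unforced solution with $\Phi(0)=p_0$. After a delay $t_e\ge0$, a pulse of amplitude $I>0$ and duration $\delta$ is applied, and the input then returns to zero.

\medskip
\noindent\textbf{Definition.} A spike is \emph{direct} if, from the onset of the pulse, $v'>0$ whenever $v\le v^*(I(t))$. At switching times, $v'$ means the right derivative. We say that \emph{single-window PIF} occurs if there are $0<a<a'<\infty$ such that:
\begin{enumerate}
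\item for each $I\in(a,a')$ there is a nonempty bounded open interval of positive delays such that a spike occurs if and only if $t_e$ lies in this interval and $\delta$ exceeds some $\underline\delta(I,t_e)>0$;
\item for $I<a$, no pulse produces a spike;
\item for $I>a'$, some pulse with $t_e=0$ produces a spike.
\end{enumerate}

Single-window PIF is what \cite{RST} calls PIF, and Theorem 3.1 there asserts it for every admissible inhibition.

For $p$ in the basin of the origin, define
\[
\theta(p)=\inf\{I\in[0,\ISN):p\in\cD(I)\},
\]
with $\theta(p)=\ISN$ if the set is empty. For $c=0$ this is simply $\theta(v,w)=w-W_0(v)$.

Let $\cN=\{bv=cw,\ w<0\}$ be the lower half of the $w$-nullcline, so that $\partial\cR=\cN\cup\{v=0,\ w\ge0\}$. On $\cN$ the unforced flow has $w''=b(F(v)-w)>0$. It thus crosses $\cN$ transversally, leaving $\cR$ at a strict minimum of $w$. Let $t_1<t_2<\cdots$ be the times at which $\Phi$ meets $\cN$. There is at least one, because $w$ starts negative, decreases in $\cR$, and tends to $0$. Write
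\[
p_k=\Phi(t_k)\quad(k\ge1),\qquad \theta_k=\theta(p_k)\quad(k\ge0),\qquad \theta_*=\theta(0,0).
\]

\begin{theorem}\label{thm:PIF}
Assume (A1)--(A3) and fix an admissible inhibition.
\begin{itemize}
\item[(i)] Let $0<I<\ISN$. Some pulse of amplitude $I$ and delay $t_e$ produces a direct spike if and only if $t_e$ belongs to
\[
\cT(I)=\{t\ge0:\theta(\Phi(t))<I\}.
\]
In that case, the durations that do so form a half-line $\delta>\underline\delta(I,t_e)>0$.
\item[(ii)] For $0<I<\theta_*$, the components of $\cT(I)$, called windows, are bounded, and each contains exactly one $t_k$. Their number is finite and equals $\#\{k\ge1:\theta_k<I\}$.
\item[(iii)] We have $\theta_1\le\theta_0\le\theta_*$ and $\theta_1\le\theta_2\le\cdots$, and $\theta_1=\min_{t\ge0}\theta(\Phi(t))$. If $\theta_1<\ISN$, as is always the case for $c=0$, then $\theta_1<\theta_0$ and the minimum is attained only at $t_1$.
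\item[(iv)] At a node, $\Phi$ meets $\cN$ exactly once. At a focus with $\theta_*<\ISN$, for fixed $I_{inh}$ and $t_i\to0$, the largest number of windows over amplitudes $I<\theta_0$ is
\begin{equation}\label{eq:count}
\frac{\sqrt{-\Delta}}{2\pi\,(c-F'(0))}\,\log\frac1{t_i}+O(1).
\end{equation}
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} By (iii), the optimal delay can be read off the response to the inhibition alone. It is the moment at which the adaptation variable is lowest.

\begin{proof}
\emph{Step 1: Shape of the threshold curves.} Since the origin attracts, $\ell(0)<0$. No unforced solution on or below the graph of $W_0$ converges to the origin, so the basin lies strictly above this graph. Above the graph, $v'<0$ whenever $v\le\ell(0)$, so the basin also lies in $v>\ell(0)$. By Lemma~\ref{lem:curve}(c), $\theta>0$ on the basin. For $0\le I<\ISN$, a point $p$ of the basin lies below, on or above the graph of $W_I$ according as $I>\theta(p)$, $I=\theta(p)$ or $I<\theta(p)$.

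Let $0\le I\le\theta_*$ and $I<\ISN$. Then $W_I(0)\le0$ and $U_I(0)=I-W_I(0)>0$, so $\ell(I)<0$. Consider the function $bv-cW_I(v)$. It is nonnegative at $0$. For $v\le\ell(I)$ it equals $-g_I(v)<0$, and there $W_I=F+I$ is strictly decreasing. At any zero in $(\ell(I),v_r(I))$ we have $W_I'=0$, so its derivative is $b>0$. Hence there is $m=m(I)\in[-\infty,0]$ such that
\begin{equation}\label{eq:shape}
\begin{aligned}
&bv<cW_I(v)\ \text{ and $W_I$ is strictly decreasing, for } v<m;\\
&bv>cW_I(v)\ \text{ for } m<v<v_r(I),\qquad W_I'(v)>0\ \text{ for } v>m .
\end{aligned}
\end{equation}
If $m$ is finite, then $m>\ell(I)$, and $W_I'<0$ on $(\ell(I),m)$. If $W_I(0)=0$, then $m=0$. It also follows that
\begin{equation}\label{eq:N}
(v,w)\in\cN\ \text{ lies in }\cD(I)\iff m\text{ is finite and }w<W_I(m).
\end{equation}

Finally, along a solution with input $J$, Lemma~\ref{lem:curve}(a) shows that the height $h=w-W_I(v)$ satisfies
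\begin{equation}\label{eq:h}
h'=(W_I'(v)-c)\,h+(I-J)\,W_I'(v)\qquad\text{where } v>\ell(I).
\end{equation}

\emph{Step 2: Effective pulses.} Suppose $\Phi(t_e)\notin\cD(I)$. A direct spike never passes through a point with $u=0$ and $v\le\ell(I(t))$. By Lemma~\ref{lem:curve}(b), such a solution could neither spike nor enter $\cD(I)$ during the pulse. It would end the pulse outside $\cD(0)\subset\cD(I)$, and could not spike afterwards. So there is no direct spike.

Suppose $\Phi(t_e)\in\cD(I)$, and leave the input on. The solution enters some $\Gamma_\kappa$, and $\Gamma_\kappa\subset\cD(0)$ by Lemma~\ref{lem:curve}(b). Let $\underline\delta>0$ be the time it takes to first meet the graph of $W_0$. In $\cD(I)$ we have $v'>0$ whenever $v\le0$, so $v>\ell(0)$ throughout. By \eqref{eq:h}, the height $h=w-W_0(v)$ satisfies
\[
h'=(W_0'-c)h-IW_0' .
\]
At the first contact $h'\le0$, so $v\ge m(0)$. Afterwards $v>m(0)$, hence $W_0'>0$ and $h<0$. The state is therefore in $\cD(0)$ exactly after time $\underline\delta$. By Lemma~\ref{lem:curve}(b), there is a direct spike exactly when $\delta>\underline\delta$. This proves (i).

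\emph{Step 3: Counting windows.} Let $0<I<\theta_*$. When $\Phi$ meets the graph of $W_I$, it behaves as follows.
\begin{itemize}
\item If $v<m$, it enters $\cD(I)$. For $v>\ell(I)$ this follows from \eqref{eq:h} with $J=0$. For $v\le\ell(I)$ we have $v'=-I<0$ and $w'<0$, while $W_I$ is decreasing, so $h$ strictly decreases.
\item If $v>m$, it leaves $\cD(I)$, by \eqref{eq:h}.
\item If $v=m$, it touches the graph from above. Indeed $W_I(m)\le W_I(0)<0$, so the point lies on $\cN$ and $v'>0$. The forcing term in \eqref{eq:h} thus changes from negative to positive.
\end{itemize}
The set $\cT(I)$ is open in $[0,\infty)$. It is bounded, because the origin lies strictly above the graph. A window begins at $t=0$ or at a point of the graph with $v<m$, so it begins in $\cR$. It ends at a point of the graph with $v>m$, which is outside $\overline\cR$ by \eqref{eq:shape}. The half-line $\{v=0,\ w\ge0\}$ misses $\cD(I)$. Hence $\Phi$ crosses $\cN$ during the window.

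Between $t_k$ and $t_{k+1}$, the solution must reenter $\cR$. It can do so only through $\{v=0,\ w>0\}$, outside $\cD(I)$. So no window contains two of the $t_k$. Since the $t_k$ do not accumulate at a finite time, (ii) follows.

\emph{Step 4: Ordering the thresholds.} At a node, the linear function $L$ of \eqref{eq:L} does not vanish on $\cN$. Vanishing would require $c\mu=b$, which the equation for $\mu$ excludes because $F'(0)<0$. Between two minima on $\cN$, the function $w$ would have a maximum on the opposite half-line $-\cN$. Then $L$ would change sign in both directions, contrary to \eqref{eq:L}. So $t_1$ is the only crossing. At a focus there are infinitely many crossings. They are monotone along the transversal $\cN$ and tend to the origin, so their ordinates $w_k$ increase to $0$.

If $\theta_*<\ISN$, then $m(\theta_*)=0$ and $W_{\theta_*}\ge0$. Every point of the basin with $w<0$ then has $\theta<\theta_*$. In all cases, therefore, $\theta_k\le\theta_*$ for $k\ge0$, with strict inequality if $\theta_k<\ISN$. Now \eqref{eq:N} gives $\theta_1\le\theta_2\le\cdots$.

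If $\theta_0<\ISN$, then $p_0$ lies on the graph of $W_{\theta_0}$ with $v<m$. So $\cT(\theta_0)$ has a window beginning at $0$. This window contains $t_1$, and thus $\theta_1<\theta_0$. If $\theta_0=\ISN$, the claimed inequalities between $\theta_1$ and $\theta_0$ are immediate.

By (ii), $\cT(I)$ is empty for $I<\theta_1$, so $\theta_1$ is the minimum. If $\theta_1<\ISN$, then $\theta_1<\theta_*$ and $\cT(\theta_1)$ is empty as well. By Step 3, $\Phi$ can then meet the graph of $W_{\theta_1}$ only at $v=m$, which is the point $p_1$. This proves (iii).

\emph{Step 5: Short inhibitions at a focus.} Write $\eps=t_i$. Small $\eps$ are admissible, and
\[
p_0=(v_0,w_0)=\big(I_{inh}\,\eps+O(\eps^2),\ \tfrac12bI_{inh}\,\eps^2+O(\eps^3)\big).
\]
The origin is strictly above the graph of $W_{\theta_*/2}$, so $\theta_*/2\le\theta_0<\theta_*$ for small $\eps$. Let $W=W_{\theta_0}$ and $m=m(\theta_0)$. On $[v_0,m]$ we have $W\le w_0<0$ and $F\ge0$. Hence $U_{\theta_0}\ge\theta_0$ and $0\le-W'\le b|v|/\theta_0$ there. Therefore
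\[
w_0-\frac{bv_0^2}{2\theta_0}\le W(m)\le w_0 ,
\]
and $|W(m)|$ lies between two positive multiples of $\eps^2$.

On bounded time intervals, $\Phi/\eps$ converges to the solution of the linearized system starting at $(I_{inh},0)$. So $|w_1|/\eps$ has a positive limit. The return map on $\cN$ is $w\mapsto\rho w+O(w^2)$, where
\[
\rho=\exp\big(-2\pi(c-F'(0))/\sqrt{-\Delta}\big).
\]
The relative errors are summable along the iteration, so $|w_k|/(\eps\rho^k)$ lies between positive constants independent of $k$ and $\eps$. By (ii) and \eqref{eq:N}, the largest number of windows for $I<\theta_0$ is $\#\{k\ge1:w_k<W(m)\}$. This equals $\log\eps/\log\rho+O(1)$, which is \eqref{eq:count}.
\end{proof}

We can now decide when the conclusion of \cite{RST} holds. Put $\theta_2=\infty$ at a node.

\begin{corollary}\label{cor:PIF}
Suppose that there is no rebound at the levels $0\le I<\theta_0$. Then all spikes produced by such amplitudes are direct, and single-window PIF occurs if and only if
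\[
\theta_1<\theta_0\le\theta_2 .
\]
In particular, let $c=0$ and suppose that the unforced system has no periodic orbit. Then single-window PIF occurs for every admissible inhibition if and only if $F'(0)^2\ge4b$.
\end{corollary}

\begin{proof}
Without rebound, Lemma~\ref{lem:curve}(b) shows that a spiking solution lies in $\cD(I)$ during the pulse and in $\cD(0)$ after it. So the spike is direct.

For $I>\ISN$ we have $g_I>0$, and by \eqref{eq:graph} every state with $v'>0$ spikes under the sustained input $I$. Together with comparison in \eqref{eq:graph}, this shows that each $p_k$ spikes under every sustained input $I>\theta_k$. If $\theta_1<\theta_0\le\theta_2$, Theorem~\ref{thm:PIF} now gives single-window PIF with $(a,a')=(\theta_1,\theta_0)$.

Conversely, conditions 2 and 3 of the definition force $a\le\theta_1$ and $a'\ge\theta_0$. If $\theta_2<\theta_0$, amplitudes in $(\theta_2,\theta_0)$ have at least two windows, so condition 1 fails. If $\theta_1=\theta_0$, both equal $\ISN$. Smaller amplitudes are then never effective, and larger ones are effective at all long delays, so condition 1 fails again. The last assertion follows from Lemma~\ref{lem:rebound}(b) and Theorem~\ref{thm:PIF}(iii),(iv).
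\end{proof}

For instance, the model $F=v^4-v/2$, $b=2$, $c=0$ used for the PIF figures of \cite{RST} has a focus and no periodic orbit. Short inhibitions give it arbitrarily many windows. The step that fails in the proof given there is the assumption that the trajectory meets the threshold curve in only two points.

\medskip
\noindent\textbf{Remark.} For $c>0$, facilitation may be absent altogether. Take $F=v^2-v$ and $b=c=9$, so that $\ISN=1$. The triangle $\{v\ge-1,\ 3v-2\le w\le1\}$ contains the origin and is forward invariant whenever $|I(t)|\le1$. Indeed, on its three sides we have, respectively,
\[
v'\ge1+I,\qquad w'=9(v-1),\qquad (w-3v)'=3(1-v)(3+v)+3(1-I).
\]
After an inhibition with $I_{inh}\ge-1$, no pulse with $I\le1$ produces any spike. Yet every sustained $I>1$ fires the resting neuron. This model meets all the hypotheses of \cite{RST}: a periodic orbit would lie in $v\le v_r(0)=2$, where the divergence is negative.

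\section{Slope detection}\label{sec:slope}

As in \cite{RST}, the resting neuron receives the tent input
\[
I_A^\beta(t)=\max\{0,\ A-\beta|t-T|\},\qquad T=A/\beta,
\]
of amplitude $A$ and slope $\beta$. Its total charge is $Q=AT=A^2/\beta$. Let $\cS(A)$ be the set of slopes $\beta>0$ that produce a spike, whether during or after the stimulus.

A steep tent acts as an instantaneous shift of the voltage by $Q$. This suggests introducing the \emph{threshold charge}
\[
q=\inf\{Q>0:\text{ the unforced solution from }(v,w)=(Q,0)\text{ spikes}\}.
\]
Stability of the origin and Lemma~\ref{lem:basic}(a) give $0<q<\infty$.

A shallow tent lets the neuron follow its lower equilibrium, as long as that equilibrium is stable. It is linearly stable for $0\le I<I_*$, where $I_*=\infty$ if $c=0$, and otherwise
\[
I_*=\frac bc\,v_s-F(v_s),\qquad v_s=\min\{v:F'(v)=\min(c,b/c)\}.
\]
Note that $I_*=\ISN$ when $b\le c^2$.

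\begin{theorem}\label{thm:slope}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For every $A>0$, the set $\cS(A)$ is open and bounded. It is nonempty for large $A$, and
\[
\sup\cS(A)=(1+o(1))\,A^2/q\qquad\text{as }A\to\infty .
\]
\item[(ii)] For every $A<I_*$, all sufficiently small slopes lie outside $\cS(A)$.
\item[(iii)] If $c>0$, there is $K>0$ such that $\cS(A)\supset\big(0,(A-\ISN)^2/K\big)$ for every $A>\ISN$. In particular, the bound $I_*$ in (ii) cannot be raised when $b\le c^2$.
\end{itemize}
\end{theorem}

For $c>0$, the theorem of \cite{RST} bounds $\cS(A)$ only under a restriction on $A$. It proves (ii) only below the current at which the equilibrium reaches the minimum of $F$, and this current is strictly less than $I_*$. The authors note that this last restriction is not optimal.

\begin{proof}
\emph{Step 1: Steep tents.} Openness follows from Lemma~\ref{lem:basic}(a). Consider tents with $T\to0$ and $Q\to Q_0\in[0,\infty)$. As long as $t\le2T$, $|v|\le Q_0+1$ and $|w|\le1$, we have $v(t)=\int_0^tI_A^\beta+O(T)$ and $w(t)=O(T)$. So the solution stays in this box during the stimulus, and
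\begin{equation}\label{eq:impulse}
(v(2T),w(2T))\to(Q_0,0).
\end{equation}

If $Q_0<q$, no unforced solution starting near $(Q_0,0)$ spikes. For $Q_0=0$ this is stability. For $Q_0>0$ the flow is transverse to the axis $w=0$, so every nearby point is on the orbit of some $(Q',0)$ with $0<Q'<q$.

Letting $\beta\to\infty$ with $A$ fixed shows that $\cS(A)$ is bounded. Next let $A_n\to\infty$ and $\beta_n\in\cS(A_n)$. Since $T_n=Q_n/A_n$, no subsequence of $Q_n$ can have a limit below $q$. Hence $\sup\cS(A)\le(1+o(1))A^2/q$. Conversely, if the solution from $(Q_0,0)$ spikes, then \eqref{eq:impulse} gives $A^2/Q_0\in\cS(A)$ for all large $A$. Such $Q_0$ exist arbitrarily close to $q$, which proves (i).

\emph{Step 2: Shallow tents below $I_*$.} We use the standard Lyapunov argument for slowly varying systems \cite{khalil}. For $I\in[0,A]$, let $e(I)$ be the lower equilibrium and $B(I)$ its Jacobian. Let $P(I)$ be the positive definite solution of $B^{\top}P+PB=-\mathrm{Id}$. All three are $C^1$ in $I$. Put $z=(v,w)-e(I(t))$ and $V=z^{\top}P(I(t))z$. Since $|I'|\le\beta$, for $|z|\le1$ we have
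\[
V'\le-|z|^2+C\big(|z|^3+\beta|z|\big),
\]
with $C$ independent of $\beta$. Choose a small $\eta>0$, and then $\beta$ so small that the right side is negative on $\{V=\eta\}$. As $V(0)=0$, we get $V\le\eta$ for all time. This proves (ii).

\emph{Step 3: Shallow tents above $\ISN$.} Take $\kappa=b/c$ and the corresponding $M$, and suppose that the solution does not spike. Since $w(t)=b\int_0^te^{-c(t-s)}v(s)\,ds$, the solution would be in $\Gamma_\kappa$ at a first time with $v=M+1$. So $v<M+1$ and $w<\kappa(M+1)$ at all times. Choose $M'>0$ with $F(-M')>\kappa(M+1)$. Then $v\ge-M'$, and hence $w\ge-\kappa M'$. Thus $v-w/c$ stays in an interval whose length $K$ does not depend on $A$ or $\beta$. On the other hand,
\[
(v-w/c)'=F(v)-bv/c+I(t)\ge I(t)-\ISN .
\]
Integrating over the times at which $I(t)>\ISN$ gives $(A-\ISN)^2/\beta\le K$. This proves (iii).
\end{proof}

We now describe the interior structure of $\cS(A)$ for $c=0$. During the rising phase, the voltage can oscillate several times before it fires. At a slope where the number of oscillations changes, the solution follows a river and does not fire. Each such slope opens a gap in $\cS(A)$.

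\begin{theorem}\label{thm:bands}
Assume (A1)--(A3) and $c=0$. There is an infinite sequence $\beta_0>\beta_1>\cdots$ with limit $\beta_\infty>0$ such that the following holds, where $\beta_{-1}=\infty$ and
\[
\cS_\infty=\bigcup_{k\ge0}(\beta_k,\beta_{k-1}).
\]
\begin{itemize}
\item[(i)] The ramp $I(t)=\beta t$ fires the resting neuron if and only if $\beta\in\cS_\infty$. For $\beta\in(\beta_k,\beta_{k-1})$, the voltage has exactly $k$ local maxima before the spike.
\end{itemize}
Suppose in addition that the unforced system has no periodic orbit.
\begin{itemize}
\item[(ii)] For every $A$, the closure of $\cS(A)$ is a compact subset of $\cS_\infty$. Every compact subset of $\cS_\infty$ lies in $\cS(A)$ for all large $A$. Hence, as $A\to\infty$, $\inf\cS(A)\to\beta_\infty$ and the number of components of $\cS(A)$ tends to infinity.
\item[(iii)] For every $\eps\in(0,1)$ and all large $A$, $\cS(A)$ contains $[\beta_0+\eps,\ (1-\eps)A^2/q]$.
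\end{itemize}
\end{theorem}

\begin{proof}
For the ramp, put $x=v-\beta/b$. By \eqref{eq:u}, the solution is the orbit $\gamma_\beta$ of the autonomous system
\begin{equation}\label{eq:ramp}
x'=u,\qquad u'=F'(x+\beta/b)\,u-bx
\end{equation}
that starts at $(x,u)=(-\beta/b,0)$. This is the unforced Type III system for a translate of $F$, so Lemmas~\ref{lem:basic} and~\ref{lem:river} apply to it. Along a nonconstant solution the zeros of $u$ are simple. They are minima of $x$ when $x<0$, and maxima when $x>0$.

Say that an orbit \emph{escapes} if $x$ eventually increases to $+\infty$, in finite or infinite time. Let $E_k$ be the set of $\beta>0$ for which $\gamma_\beta$ escapes after at most $k$ maxima.

\emph{Step 1: Comparison.} Let $\beta\le\beta'$ and $0<r<r'$. Let $\gamma$ be the orbit from $(-r,0)$ with parameter $\beta$, and $\gamma'$ the orbit from $(-r',0)$ with parameter $\beta'$. We claim:
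\begin{itemize}
\item[(a)] if $\gamma$ escapes with no maximum, then $\gamma'$ spikes with no maximum;
\item[(b)] if $\gamma$ makes a full turn ending at $(-s,0)$, then $\gamma'$ either escapes with no maximum or makes a full turn ending at $(-s',0)$ with $s'>s$.
\end{itemize}
To see this, take an orbit $\gamma''$ with parameter $\beta$ that starts strictly between the two points. It lies strictly outside $\gamma$ during the turn, and in case (a) it spikes by Lemma~\ref{lem:river}. In the upper and lower half-planes, respectively, the orbits satisfy
\[
\frac{du}{dx}=F'(x+\beta/b)-\frac{bx}{u},\qquad
\frac{d|u|}{d(-x)}=F'(x+\beta/b)+\frac{bx}{|u|}.
\]
By convexity, both right sides are nondecreasing in $\beta$. So on each half-turn, $|u|$ is at least as large on $\gamma'$ as on $\gamma''$ at the same $x$. This proves the claim.

Apply the claim turn by turn to $\gamma_\beta$ and $\gamma_{\beta'}$. If $\beta\in E_k$ and $\beta'>\beta$, then $\beta'\in E_k$. If the two orbits escape after the same number of maxima, then $\gamma_{\beta'}$ spikes.

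\emph{Step 2: Small and large slopes.} For small $\beta$, the orbit $\gamma_\beta$ converges to the origin, which is linearly stable at $\beta=0$.

Take $M$ for $\kappa=1$, and let $\beta>b(M+1)$. Since $u'=F'(v)u-bv+\beta$, we have $u>0$ for $t>0$ as long as $v\le M+1$. During that time, and for $t\le\min(1,1/(2b))$, we have $w\le(M+1)/2$ and $v\ge\beta t^2/2-C$, with $C$ independent of $\beta$. So there is a constant $K_1$ such that, for all large $\beta$,
\begin{equation}\label{eq:entry}
\text{the ramp solution enters $\Gamma_1$, with no maximum, before time }\sqrt{K_1/\beta}.
\end{equation}
Hence the numbers $\beta_k=\inf E_k$ are finite and nonincreasing, and their limit $\beta_\infty$ is positive.

\emph{Step 3: The orbit $\gamma_{\beta_k}$ follows a river.} Simple zeros of $u$ persist under changes of $\beta$, and every $\beta>\beta_k$ is in $E_k$. So the number $j$ of maxima of $\gamma_{\beta_k}$ is at most $k$, and $x$ is eventually monotone. Suppose that this orbit converges to the origin. Then the origin is an attracting node, by Lemma~\ref{lem:basic}(b), and $\gamma_\beta$ also converges to it for all nearby $\beta$. This is impossible, so $\gamma_{\beta_k}$ escapes. It does not spike, since spiking after $j$ maxima would persist for slightly smaller $\beta$.

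\emph{Step 4: Slightly smaller slopes fire one turn later.} Let $(-r,0)$ be the last minimum of $\gamma_{\beta_k}$, or its initial point if $j=0$. By (a), the orbit from $(-r-1,0)$ spikes with no maximum at $\beta=\beta_k$. The same is then true for $\beta$ near $\beta_k$.

Put $y=F(x+\beta/b)-u$, so that $y'=bx$. Let $C_0$ bound $F(x+\beta/b)$ for $-r-1\le x\le0$ and $0\le\beta\le\beta_k$, and set
\[
Y=C_0+2+b(r+1)^2 .
\]
Along $\gamma_{\beta_k}$ we have $x\to\infty$ in infinite time, so $y\to\infty$. For $\beta<\beta_k$ close enough to $\beta_k$, the orbit $\gamma_\beta$ therefore reaches a point with $x>0$, $u>0$ and $y>Y$ after exactly $j$ maxima.

Since $\beta\notin E_k$, this orbit has a further maximum. After it, $x$ decreases, and $y>Y$ as long as $x\ge0$. The orbit cannot converge to the origin during this phase, because $y\le C_0$ there. So it reaches $x=0$ with $y>Y$. In the strip $-r-1\le x\le0$ we have $x'\le-1$ as long as $y\ge C_0+1$, and during that time $y$ loses at most $b(r+1)^2$. The orbit thus crosses the whole strip. By Lemma~\ref{lem:basic}(b), it then has a minimum at some $x<-r-1$. By (a), it spikes with no further maximum.

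Hence $\beta\in E_{j+1}\setminus E_k$. This forces $j=k$ and $\beta_{k+1}<\beta_k$.

A slope in $(\beta_k,\beta_{k-1})$ now escapes after exactly $k$ maxima, as $\beta_k$ does. By Step 1, it spikes. The slopes $\beta_k$ do not spike. A slope $\beta\le\beta_\infty$ is in no $E_k$, so it does not spike either. This proves (i).

\emph{Step 5: From ramps to tents.} By Lemma~\ref{lem:rebound}(b), $U=U_0$ is a positive solution of \eqref{eq:graph} on all of $\R$. Along a solution driven by a ramp or a tent, $d=u-U(v)$ satisfies
\begin{equation}\label{eq:d}
d'=\frac{bv}{U(v)}\,d+I'.
\end{equation}

Fix $A$ and a slope $\beta\notin\cS_\infty$. The ramp and tent solutions exist and agree up to time $T$. We claim that $d(T)<0$. Otherwise \eqref{eq:d} gives $d>0$ for $t>T$ along the ramp solution. That solution satisfies $du/dv=F'(v)+(\beta-bv)/u$. It therefore dominates a solution of \eqref{eq:graph} lying above the river, and so it spikes, contrary to (i).

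The inequality $d(T)<0$ persists for nearby slopes. After time $T$ the tent has $I'\le0$, so $d$ stays negative. Then $v'<U(v)$, and there is no spike. Every $\beta\notin\cS_\infty$ thus has a neighborhood disjoint from $\cS(A)$. Since $\cS(A)$ is bounded and $\beta_\infty>0$, its closure is a compact subset of $\cS_\infty$.

On a compact subset of $\cS_\infty$, the spike time of the ramp is bounded. For large $A$ it is less than $A/\beta$, so the tent fires too. This proves (ii).

\emph{Step 6: The top band.} There is no rebound, so the solution from $(Q,0)$ spikes exactly when $W_0(Q)>0$. By \eqref{eq:shape}, this holds for all $Q>q$. Suppose that (iii) fails for amplitudes $A_n\to\infty$ and slopes $\tilde\beta_n$. By (ii), $\tilde\beta_n\to\infty$. Since $T_n=\sqrt{Q_n/\tilde\beta_n}$, \eqref{eq:entry} forces $Q_n<K_1$ for large $n$. Along a subsequence, $Q_n\to Q_0\ge q/(1-\eps)$ and $T_n\to0$. By \eqref{eq:impulse}, these tents fire for large $n$, a contradiction.
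\end{proof}

The gaps are not confined to the case $c=0$.

\begin{corollary}\label{cor:smallc}
Fix $F$ and $b$ satisfying (A1)--(A3) such that the unforced system with $c=0$ has no periodic orbit. For every $n$ and every sufficiently large $A$, there is $c_0>0$ with the following property. For $0\le c<c_0$, the set $\cS(A)$ is bounded, is bounded away from zero, and has at least $n$ components.
\end{corollary}

\begin{proof}
At $c=0$, choose one slope in each of the first $n$ bands. For large $A$ they all fire. At the slopes $\beta_0,\dots,\beta_{n-1}$ the tent ends with $d<0$, so the solution returns to rest by Lemma~\ref{lem:rebound}(b). Both outcomes persist for small $c$. Finally, $I_*\to\infty$ as $c\to0$, so Theorem~\ref{thm:slope}(i),(ii) gives the two bounds.
\end{proof}

\noindent\textbf{Remark.} For the quadratic model $F=v^2-\lambda v$ with $c=0$, the lower cutoff is exactly $\beta_\infty=b\lambda/2$. Here \eqref{eq:ramp} reads $u'=(2u-b)x+\eta u$, with $\eta=2\beta/b-\lambda$. If $\eta=0$, the line $u=b/2$ is the river and $\gamma_\beta$ does not escape. If $\eta>0$, any orbit that reaches this line escapes. Below the line, the proper function
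\[
H=\frac{x^2}2+\int_0^u\frac{s\,ds}{b-2s}
\qquad\text{satisfies}\qquad H'=\frac{\eta u^2}{b-2u}.
\]
A nonescaping orbit would therefore make infinitely many turns, with minima tending to $-\infty$. But $du/dx\ge\eta$ when $x<0<u<b/2$, so it would reach the line. Thus every $\beta>b\lambda/2$ lies in some $E_k$.

\section{Discussion}\label{sec:disc}

PIF and slope detection are usually described by one range of delays and one range of slopes. In the models studied here, both descriptions can fail because of subthreshold oscillations. For PIF, the relevant oscillations are those of the return to rest, and a node rules out a second window. For slope detection, the ramp itself displaces the voltage to where the damping is weaker. Type III models without periodic orbits therefore have many bands at large amplitude, even when the resting state is a node.

The closest earlier work is \cite{RST}. We take from it the model, both protocols, and the idea of comparing the post-inhibitory trajectory with a family of threshold curves. The role of the threshold in PIF was shown computationally in \cite{dodla}, and the possible shapes of the separatrix for $c>0$ were described in \cite{TB}. It is familiar that damped oscillations make the effect of a second pulse depend on its phase, for example in the linear resonate-and-fire model \cite{izh}. Theorem~\ref{thm:PIF} gives an exact count for the nonlinear system. Likewise, the scaling $A^2/q$ is a form of the classical constant-charge rule for brief stimuli. Theorem~\ref{thm:slope}(iii) addresses a question raised in the discussion of \cite{RST}, namely whether slow escape past a saddle-node could keep shallow tents ineffective beyond that bifurcation. For a fixed amplitude and sufficiently small slopes, it cannot. More recent work has studied dynamic thresholds under periodic forcing and noise \cite{RST2}, and periodic responses of a different Type III model \cite{BBS}.

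Theorem~\ref{thm:bands} is also related to rate-induced tipping. Reducing a linear ramp to an autonomous co-moving system is a device used in \cite{ashwin}. Hahn \cite{hahn} found a Hopf bifurcation in such a system when its equilibrium crosses a fold, and this crossing corresponds to our value $b\lambda/2$ in the quadratic model. Perryman and Wieczorek \cite{PW} found bands of initial states, separated by canards, in ramped systems with several timescales. Our comparison of orbits is a version of Duff's method of rotated vector fields \cite{duff}. Here convexity yields the complete, infinite sequence of critical slopes with no small parameter.

Several questions remain. When rebound is possible, Theorem~\ref{thm:PIF} classifies only the direct spikes. For $b>c^2>0$, we have not determined the response to shallow tents with $I_*\le A\le\ISN$, which should depend on the nature of the Hopf bifurcation. Finally, we do not know whether $\cS(A)$ meets each band in a single interval, nor how fast the number of occupied bands grows with $A$.

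\end{document}
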